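\documentclass[aps,prl,twocolumn,10pt,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spec}{spec}
\newcommand{\W}{\mathcal W}
\newcommand{\ind}{\mathbf 1}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Kubo--Mori Thermodynamic Uncertainty Relation and Coherence Corrections for Quantum $f$-Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Salazar's universal thermodynamic uncertainty relation bounds a Petz $f$-divergence $D_f(\rho\|\sigma)$ by the mean shift and the two variances of an observable. We strengthen it for finite-dimensional systems with $\sigma$ of full rank. For the relative entropy, the same formula holds, arbitrarily far from equilibrium, with the variance in $\sigma$ replaced by the smaller Kubo--Mori variance. The new bound is tight and can exceed the old one by an unbounded factor. Within a power-mean family of quantum variances, neither of its variances can be lowered. We prove corresponding relations for Petz--R\'enyi orders $0<\alpha\le2$ and sandwiched R\'enyi orders $1/2\le\alpha\le2$. They follow from a trace inequality for quadratic functions of an observable. For every operator convex $f$ and full-rank states we also give a commutator correction, attained by noncommuting qubits.
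\end{abstract}

\maketitle

\textbf{Introduction.---}
Thermodynamic uncertainty relations (TURs) say that a precise signal must be paid for in dissipation \cite{Barato,Timpanaro}. Salazar \cite{Salazar} gathered many quantum TURs into one inequality. Throughout, $\rho$ and $\sigma$ are states on a finite-dimensional space, $\sigma>0$, and $\theta$ is a Hermitian operator that is not a multiple of the identity. Put
\[
x=\langle\theta\rangle_\rho-\langle\theta\rangle_\sigma,\quad
y=\mathrm{Var}_\rho(\theta),\quad z=\mathrm{Var}_\sigma(\theta).
\]
An operator convex $f$ on $(0,\infty)$ with $f(1)=f'(1)=0$ has the form \cite{LR,Salazar}
\begin{equation}
f(u)=\int_{[0,1]}\frac{(u-1)^2}{(1-\lambda)u+\lambda}\,dw_f(\lambda)
\label{mix}
\end{equation}
for a finite positive measure $w_f$. Salazar's theorem states that the Petz divergence satisfies
\begin{gather}
D_f(\rho\|\sigma)\ge B_f(x,y,z):=\int\frac{x^2}{N_\lambda}\,dw_f(\lambda),\label{old}\\
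N_\lambda:=(1-\lambda)y+\lambda z+\lambda(1-\lambda)x^2,\nonumber
\end{gather}
with $B_f=0$ if $x=0$. Commuting qubits attain the bound. Its classical power-function cases are due to Nishiyama and Sason \cite{NS,Nishiyama}, and Ref.~\cite{Matrix} extends it to several observables by using symmetrized covariances.

The right side of \eqref{old} depends only on the outcome statistics of $\theta$, so it treats zero-point fluctuations as if they were thermal noise. Near equilibrium, dissipation is known to be governed by the smaller Kubo--Mori covariance. The recent TURs of Chen \cite{Chen} use this fact in linear response, while the general far-from-equilibrium relation there uses ordinary covariances. We show that the Kubo--Mori variance of the reference state can be used at any distance from equilibrium. The argument has two steps.

\emph{Step 1 (A narrower reference distribution).}
Let $q_i$ be the eigenvalues of $\sigma$, and let $\theta_{ij}$ be the matrix elements of $\theta$ in its eigenbasis. For real $\kappa$ define
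\begin{align}
z_\kappa&:=\sum_{ij}m_\kappa(q_i,q_j)|\theta_{ij}|^2-\langle\theta\rangle_\sigma^2,\label{zk}\\
m_\kappa(p,q)&:=\int_0^1\big[\tau p^\kappa+(1-\tau)q^\kappa\big]^{1/\kappa}d\tau,\nonumber
\end{align}
where the integrand is $p^\tau q^{1-\tau}$ at $\kappa=0$. Then $z_1=z$, and $z_0$ is the Kubo--Mori variance. Define $y_\kappa$ from $\rho$ in the same way, extending $m_\kappa$ to zero eigenvalues by continuity. For $\kappa<1$, $\kappa\ne0$, we use a classical distribution $Q_\kappa$ with mean $\langle\theta\rangle_\sigma$ and variance $z_\kappa$.

\emph{Step 2 (Quadratic comparison).}
Distributions of this kind come from Stahl's proof of the Bessis--Moussa--Villani conjecture \cite{Stahl} and from Hein\"avaara's tracial joint spectral measures \cite{Hein}. Schmitt \cite{Schmitt} and Rey-Bellet \cite{RB} have applied them to quantum divergences. Their defining identities concern \emph{linear} combinations of two matrices. A variance constraint on $\rho$ calls for \emph{quadratic} functions of $\theta$. We prove that the identity then becomes an inequality, with the sign that a TUR needs.

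Consider the convex generators and divergences
\[
\varphi_\alpha(u)=\frac{u^\alpha-1-\alpha(u-1)}{\alpha(\alpha-1)},\qquad
D_\alpha=\frac{\Tr\rho^\alpha\sigma^{1-\alpha}-1}{\alpha(\alpha-1)} .
\]
The sandwiched version $\widetilde D_\alpha$ \cite{Sand} has $\Tr(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}})^\alpha$ in place of $\Tr\rho^\alpha\sigma^{1-\alpha}$. Each is an increasing function of the corresponding R\'enyi divergence. At $\alpha=1$ both are defined by their limit $D=\Tr\rho(\ln\rho-\ln\sigma)$. Write $B_\alpha=B_{\varphi_\alpha}$. Our first main result is the following.

\medskip\noindent\textbf{Theorem 1.}
\emph{For all $\rho$, $\sigma>0$ and $\theta$ as above,}
\begin{align}
D_\alpha(\rho\|\sigma)&\ge B_\alpha(x,y,z_{1-\alpha}),&0&<\alpha\le2,\label{petz}\\
\widetilde D_\alpha(\rho\|\sigma)&\ge B_\alpha(x,y,z_{(1-\alpha)/\alpha}),&\tfrac12&\le\alpha\le2.\label{sand}
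\end{align}
\emph{In particular,}
\begin{equation}
D(\rho\|\sigma)\ge\int_0^1\frac{\lambda x^2\,d\lambda}{(1-\lambda)y+\lambda z_0+\lambda(1-\lambda)x^2}.
\label{km}
\end{equation}

Inequalities \eqref{petz} and \eqref{km} are strictly stronger than \eqref{old} whenever $x\ne0$ and $[\sigma,\theta]\ne0$. The second result shows that the asymmetry between the two states in \eqref{km} is forced.

\medskip\noindent\textbf{Theorem 2.}
\emph{(a) The inequality $D(\rho\|\sigma)\ge B_1(x,y_{\kappa'},z_\kappa)$ holds for all $\rho$, $\sigma>0$ and $\theta$ in all finite dimensions if and only if $\kappa'\ge1$ and $\kappa\ge0$.}

\emph{(b) The index of $z$ cannot be lowered in \eqref{petz} for $1\le\alpha<3/2$, nor in \eqref{sand} for $1\le\alpha<2$.}
\medskip

For some generators, such as triangular discrimination, neither variance can be lowered in this way; see (P4). A correction involving both states is nevertheless available for all generators.

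\medskip\noindent\textbf{Theorem 3.}
\emph{Let $f$ be as in \eqref{mix}, let $\rho,\sigma>0$, and let $x\ne0$. Then}
\begin{gather}
D_f(\rho\|\sigma)\ge\int\frac{x^2}{N_\lambda-C_\lambda}\,dw_f(\lambda),\label{comm}\\
C_\lambda:=\tfrac14\big\|[(1-\lambda)\rho-\lambda\sigma,\theta]\big\|_1^2<N_\lambda .\nonumber
\end{gather}
\emph{This is strictly stronger than \eqref{old} if $w_f$ is not concentrated at one point and $\theta$ fails to commute with at least one of the states.}

\medskip
\textbf{Formalism.---}
We derive Theorem 1 from one trace inequality. That inequality and Theorems 2 and 3 are proved in the Supplemental Material (SM). We write $A_+$ for the positive part of a Hermitian matrix, taken before any power, and $n_+(A)$ for its number of positive eigenvalues.

\medskip\noindent\textbf{Proposition} (Quadratic comparison).
\emph{Let $\kappa<1$ and $\kappa\neq0$. There is a compactly supported probability measure $Q_\kappa$ on $\mathbb R$, with mean $\langle\theta\rangle_\sigma$ and variance $z_\kappa$, such that}
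\begin{equation}
\Tr\big(\sigma^{-\kappa/2}Y(\theta)\sigma^{-\kappa/2}\big)_+^{-1/\kappa}\le\int Y_+^{-1/\kappa}\,dQ_\kappa
\label{trace}
\end{equation}
\emph{for every real quadratic polynomial $Y$ with $\kappa Y''>0$. If $\kappa>0$, $Y$ is also required to be strictly positive on $\mathbb R$.}
\medskip

\emph{A quadratic witness.}
For $-1<\alpha<2$ the weight of $\varphi_\alpha$ is
\[
dw_\alpha=\frac{\sin\pi\alpha}{\pi\alpha(1-\alpha)}\lambda^\alpha(1-\lambda)^{1-\alpha}d\lambda .
\]
This is the weight given in \cite{Salazar} for $0<\alpha<1$, and \eqref{mix} extends to the larger range by analyticity in $\alpha$. These measures have mass $1/2$ and are weakly continuous in $\alpha$, with $dw_1=\lambda\,d\lambda$ and limit $w_2=\frac12\delta_1$.

Assume $x\ne0$, $0<\alpha<2$ and $\alpha\ne1$. In case \eqref{sand} assume also $\alpha>1/2$. Let $\kappa$ be the index in the inequality to be proved. Then $\kappa<1$, and $\kappa$ has the sign of $1-\alpha$. Fix $y'>y$, and let $N'_\lambda$ be $N_\lambda$ evaluated at $(x,y',z_\kappa)$. Define
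\begin{align*}
Z_\lambda(s)&=x\big[s-(1-\lambda)\langle\theta\rangle_\rho-\lambda\langle\theta\rangle_\sigma\big]/N'_\lambda,\\
g(s)&=\int\big[2Z_\lambda(s)-(1-\lambda)Z_\lambda(s)^2\big]dw_\alpha,\\
k(s)&=\int\big[2Z_\lambda(s)+\lambda Z_\lambda(s)^2\big]dw_\alpha .
\end{align*}
This is the variational form of the Chapman--Robbins step in \cite{NS,Salazar}; see also \cite{Bach}. The polynomial $g$ is strictly concave. Completing the square in \eqref{mix} gives
\begin{equation}
ug(s)-k(s)\le\varphi_\alpha(u)\qquad(u\ge0,\ s\in\mathbb R).
\label{fenchel}
\end{equation}
The first two moments of $Q_\kappa$ give $\langle Z_\lambda(\theta)\rangle_\rho-\int Z_\lambda dQ_\kappa=x^2/N'_\lambda$ and $(1-\lambda)\langle Z_\lambda(\theta)^2\rangle_\rho+\lambda\int Z_\lambda^2dQ_\kappa\le x^2/N'_\lambda$. Hence
\begin{equation}
\langle g(\theta)\rangle_\rho-\int k\,dQ_\kappa\ge B_\alpha(x,y',z_\kappa).
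\label{value}
\end{equation}

Set $Y=1+(\alpha-1)g$, so that $\kappa Y''>0$. For scalars,
\begin{equation}
\sup_{u\ge0}\frac{\alpha uY-u^\alpha}{\alpha-1}=Y_+^{\alpha/(\alpha-1)},
\label{young}
\end{equation}
and the supremum is infinite if $\alpha<1$ and $Y\le0$. Thus \eqref{fenchel} implies
\begin{equation}
Y_+^{\alpha/(\alpha-1)}\le1+\alpha k,
\label{major}
\end{equation}
and it forces $Y>0$ on $\mathbb R$ when $\alpha<1$.

\emph{Quantum lifting.}
Let $\mathcal Q$ be the trace that defines $D_\alpha$ or $\widetilde D_\alpha$, and let $T=\sigma^\kappa$. We claim that
\begin{equation}
\frac{\alpha\Tr\rho Y(\theta)-\mathcal Q}{\alpha-1}\le\int Y_+^{\alpha/(\alpha-1)}dQ_\kappa .
\label{lift}
\end{equation}

In the sandwiched case put $R=T^{1/2}\rho T^{1/2}$ and $X=T^{-1/2}Y(\theta)T^{-1/2}$. The numerator in \eqref{lift} is $\alpha\Tr RX-\Tr R^\alpha$. Apply \eqref{young} to each pair of eigenvalues of $R$ and $X$, and sum with the squared overlaps of their eigenvectors. This bounds the left side by $\Tr X_+^{\alpha/(\alpha-1)}$. Since $\alpha/(\alpha-1)=-1/\kappa$, the claim follows from \eqref{trace}.

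In the Petz case $-1/\kappa=1/(\alpha-1)$. Let $\varepsilon$ be the sign of $\alpha-1$. For $b\ge0$, the polynomial $Y_b=Y-\varepsilon b$ satisfies the hypotheses of the Proposition. Since $\Tr PA\le\Tr A_+=\int_0^\infty n_+(A-b)\,db$ for a projection $P$,
\begin{align*}
&\varepsilon\big[\alpha\Tr\rho Y(\theta)-\Tr\rho^\alpha T\big]\\
&\quad=\alpha\int_0^\infty\Tr\big[\ind_{\rho>t}\,\varepsilon(Y(\theta)-t^{\alpha-1}T)\big]dt\\
&\quad\le\alpha\int_0^\infty\!\!\int_0^\infty n_+\big(\varepsilon(Y_b(\theta)-t^{\alpha-1}T)\big)\,dt\,db\\
&\quad=\alpha\int_0^\infty\Tr\big(T^{-1/2}Y_b(\theta)T^{-1/2}\big)_+^{1/(\alpha-1)}db .
\end{align*}
The last line uses the invariance of $n_+$ under congruence. Related shift formulas appear in \cite{LHC}. Now apply \eqref{trace} and
\[
\alpha\int_0^\infty(Y_b)_+^{1/(\alpha-1)}db=|\alpha-1|\,Y_+^{\alpha/(\alpha-1)} .
\]
This proves \eqref{lift}.

\emph{From the comparison to the TUR.}
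Combining \eqref{lift} with \eqref{major} and substituting $Y=1+(\alpha-1)g$ gives
\[
\frac{\mathcal Q-1}{\alpha(\alpha-1)}\ge\langle g(\theta)\rangle_\rho-\int k\,dQ_\kappa .
\]
By \eqref{value}, the divergence is at least $B_\alpha(x,y',z_\kappa)$. Both quantities are continuous in $\alpha$, because $\sigma>0$, $y'>0$ and $z_\kappa>0$. This covers $\alpha=1$, $\alpha=2$ and the sandwiched order $1/2$. Letting $y'\downarrow y$, monotone convergence proves Theorem 1.

\medskip
\textbf{Properties of the bounds.---}
We collect the facts needed to compare the new relations with \eqref{old}.

\paragraph*{(P1) Ordering.}
Power means of two distinct positive numbers increase strictly with the exponent, and $m_\kappa(q,q)=q$. Hence $0<z_\kappa\le z$ for $\kappa<1$, with equality exactly when $[\sigma,\theta]=0$. For $x\ne0$ and $0<\alpha\le2$, $B_\alpha$ is strictly decreasing in its last argument. The gap $z-z_0$ is the quantum variance of Fr\'erot and Roscilde \cite{FR}.

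\paragraph*{(P2) Tightness.}
For any $x\ne0$, $y\ge0$ and $z>0$, the binary pair of \cite{NS,Salazar} attains \eqref{old} with $\rho,\sigma,\theta$ all diagonal. For that pair $z_\kappa=z$ and $\widetilde D_\alpha=D_\alpha$. So each bound in Theorem 1 is the best possible function of its three arguments in this range.

\paragraph*{(P3) Exchange of the states.}
If also $\rho>0$, then $D_\alpha(\rho\|\sigma)=D_{1-\alpha}(\sigma\|\rho)$ gives
\[
D_\alpha(\rho\|\sigma)\ge B_\alpha(x,y_\alpha,z),\qquad-1\le\alpha<1 .
\]
Together with \eqref{petz}, this covers the whole range $[-1,2]$ in which $\varphi_\alpha$ is operator convex.

\paragraph*{(P4) Noncommuting saturation.}
Let $\mathsf X,\mathsf Z$ be Pauli matrices, $\theta=\mathsf Z$, and $\rho,\sigma=\frac12(1+b\mathsf X\pm c\mathsf Z)$, with $bc\ne0$ and $b^2+c^2<1$. Then \eqref{comm} is an equality for every $f$ (see SM). Here $C_{1/2}=0$, so triangular discrimination, whose weight is $\frac12\delta_{1/2}$, also saturates \eqref{old}. Neither state commutes with $\theta$. For this generator, therefore, neither $y$ nor $z$ can be replaced by $y_\kappa$ or $z_\kappa$ with $\kappa<1$.

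\medskip
\textbf{Application: quantum thermodynamics.---}
We now specialize to the standard settings reviewed in \cite{Landi}.

\emph{Entropy production.}
A system and a finite environment in the state $\rho_E\propto e^{-\beta H}$ start uncorrelated and evolve unitarily. The entropy production obeys $\Sigma=D(\rho'_{SE}\|\rho'_S\otimes\rho_E)\ge D(\rho'_E\|\rho_E)$. Let $\theta$ be an observable of the environment, $x$ its mean change, and $y$ its final variance. Let $\chi$ be its isothermal susceptibility, that is, the derivative at $h=0$ of its Gibbs mean for $H-h\theta$. Then $z_0=\chi/\beta$, and
\begin{equation}
\Sigma\ge\int_0^1\frac{\lambda x^2\,d\lambda}{(1-\lambda)y+\lambda\chi/\beta+\lambda(1-\lambda)x^2}.
\label{ep}
\end{equation}
An equilibrium response coefficient thus constrains processes of any strength.

\emph{Low temperature.}
The denominator in \eqref{ep} is at most $(1-\lambda)(x^2+y)+\chi/\beta$. For $x\neq0$ the integral is therefore at least
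\[
\frac{x^2}{x^2+y}\left[\ln\Big(1+\frac{\beta(x^2+y)}{\chi}\Big)-1\right].
\]
Suppose that the ground state of $H$ is nondegenerate and is not an eigenvector of $\theta$. As $\beta\to\infty$, Eq.~\eqref{zk} gives $\chi\to2\sum_{j>0}|\theta_{0j}|^2/(E_j-E_0)$, while $z$ has a positive limit. If $|x|$ stays away from zero, the bound \eqref{ep} grows at least like a positive multiple of $\ln\beta$. The bound \eqref{old} stays below $\ln(1+x^2/z)$, so the ratio of the two is unbounded.

\emph{Jeffreys divergence.}
For $\rho,\sigma>0$, adding the two directions gives
\[
D(\rho\|\sigma)+D(\sigma\|\rho)\ge B_1(x,y,z_0)+B_1(x,z,y_0).
\]
For $x\ne0$, coherence in either state strictly improves the symmetric case of \eqref{old}.

\emph{Nonequilibrium lag.}
Let $\rho$ be the state at the end of a work protocol and $\sigma$ the final Gibbs state. The generating function $K(\alpha)=\ln\Tr\sigma^\alpha\rho^{1-\alpha}$ is nonpositive for $0<\alpha<1$. In that range \eqref{petz} yields
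\[
K(\alpha)\le\ln\big[1-\alpha(1-\alpha)B_{1-\alpha}(x,y,z_\alpha)\big].
\]

\medskip
\textbf{Conclusions.---}
For the relative entropy, only the Kubo--Mori part of the reference fluctuations is needed in the TUR. Within the family \eqref{zk}, the full variance of the other state is needed. The R\'enyi relations have the same structure, and \eqref{comm} gives a coherence correction for general operator convex generators. We have not determined the smallest admissible index outside the ranges of Theorem 2. The quadratic comparison is also limited here to one observable in finite dimension.

\clearpage
\onecolumngrid
\begin{center}\textbf{\large Supplemental Material}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section*{A planar trace formula and the distribution $Q_\kappa$}

\noindent\textbf{Setup.}
Let $T>0$ and $\theta$ be Hermitian matrices. Choose an orthonormal eigenbasis of $\theta$ that also diagonalizes the compression of $T$ to each eigenspace of $\theta$. Let $a_j$ and $s_j$ be the diagonal entries of $T$ and $\theta$ in this basis. For $s\notin\spec\theta$ put
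\[
\Omega(a,s)=\frac1\pi\sum_\zeta(\im\zeta)_+ ,
\]
where $\zeta$ runs over the eigenvalues of $(\theta-s)^{-1}(T-a)$, with multiplicity. Let $\mathcal R$ be the product of the convex hulls of $\spec T$ and $\spec\theta$. Call a bounded Borel function $\Psi(a,s)$ on a neighborhood of $\mathcal R$ \emph{admissible} if $\partial_a\Psi$ exists and is Lipschitz in $a$, uniformly in $s$. For such $\Psi$ define
\begin{equation}
\W[\Psi]=\W_{T,\theta}[\Psi]:=\sum_j\Psi(a_j,s_j)+\iint\Omega\,\partial_a^2\Psi\,da\,ds .
\label{W}
\end{equation}

Lemma 1 is a form of the known representation of Hein\"avaara \cite{Hein}, written for the pinching defect as in Dinh, Le and Vuong \cite{DLV}. We include a proof for completeness. Herglotz representations are also used in this context in \cite{PRT}.

\medskip\noindent\textbf{Lemma 1} (Planar formula).
\emph{The function $\Omega$ is integrable and vanishes outside $\mathcal R$. For real $t$ and $F\in C^2(\mathbb R)$,}
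\begin{equation}
\Tr F(T+t\theta)=\W[F(a+ts)].
\label{ridge}
\end{equation}

\begin{proof}
Suppose $(T-a)v=\zeta(\theta-s)v$ with $v\neq0$ and $\zeta\notin\mathbb R$. Then $\langle v,(T-a)v\rangle=\langle v,(\theta-s)v\rangle=0$, so $(a,s)\in\mathcal R$.

Let $A$ be Hermitian and invertible, and let $\im\xi>0$. The matrix $(\theta-\xi)^{-1}A$ is invertible. It has no real eigenvalue, since $Av=\zeta(\theta-\xi)v$ with real $\zeta\ne0$ gives $\|v\|^2\im\xi=0$. The sum $\Phi(\xi)$ of its eigenvalues in the upper half-plane is therefore holomorphic, by the Riesz projection formula, and $\im\Phi\ge0$. As $\eta\to\infty$ we have $\eta(\theta-i\eta)^{-1}A\to iA$, so $\eta\Phi(i\eta)\to i\Tr A_+$. By the Herglotz theorem, $\Phi(\xi)=\int(s-\xi)^{-1}d\nu(s)$ for a positive measure $\nu$ of mass $\Tr A_+$.

The function $\im\Phi=\sum(\im\zeta)_+$ extends continuously to $\mathbb R\setminus\spec\theta$. On that set $\nu$ has density $\pi^{-1}\im\Phi$. If $s$ is an eigenvalue of $\theta$ with projection $P$, then $\eta(\theta-s-i\eta)^{-1}A\to iPA$ as $\eta\downarrow0$. Hence $\nu\{s\}=\lim\eta\im\Phi(s+i\eta)=\Tr(PAP)_+$.

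Take $A=T+t\theta-c$, and note that $(\theta-s)^{-1}A=(\theta-s)^{-1}(T-c+ts)+t$. For all but finitely many $c$ we obtain
\[
\Tr(T+t\theta-c)_+=\sum_j(a_j+ts_j-c)_++\int\Omega(c-ts,s)\,ds .
\]
Integration over a bounded range of $c$, with $t=0$, shows that $\Omega$ is integrable. Integration against $F''(c)\,dc$ over a large interval proves \eqref{ridge} for $F$ minus an affine function. For affine functions \eqref{ridge} is immediate.
\end{proof}

\noindent\textbf{Consequences.}
By \eqref{W}, $\W[\Psi]\ge0$ if $\Psi$ is nonnegative and convex in $a$. We call this \emph{positivity}. Directly from the definitions and from \eqref{ridge} at $t=0$,
\begin{gather}
\W[F(a)+h_0(s)+a\,h_1(s)]=\Tr\big[F(T)+h_0(\theta)+Th_1(\theta)\big],\label{marg}\\
\W_{cT,\,b\theta+b'}[\Psi]=\W_{T,\theta}[\Psi(ca,bs+b')]\qquad(b,c>0,\ b'\in\mathbb R).\label{cov}
\end{gather}
Let $t_i$ be the eigenvalues of $T$, and let $\theta_{ij}$ refer to its eigenbasis. For smooth $F$, differentiating \eqref{ridge} once and twice at $t=0$ gives
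\begin{equation}
\W[F'(a)s]=\Tr F'(T)\theta,\qquad
\W[F''(a)s^2]=\sum_{ij}|\theta_{ij}|^2\int_0^1F''\big(\tau t_i+(1-\tau)t_j\big)d\tau .
\label{moments}
\end{equation}

For $\kappa<1$, $\kappa\ne0$, take $T=\sigma^\kappa$ and define $Q_\kappa$ by
\begin{equation}
\int h\,dQ_\kappa:=\W[a^{1/\kappa}h(s)].
\label{Q}
\end{equation}
The function $a^{1/\kappa}$ is positive and convex on $a>0$, so $Q_\kappa$ is a positive measure of compact support. By \eqref{marg} its mass is $1$. By \eqref{moments} its mean is $\langle\theta\rangle_\sigma$ and its variance is $z_\kappa$.

\medskip\noindent\textbf{Lemma 2} (Counting).
\emph{Let $\omega$ be a positive measure on real affine functions $\ell(s)$. If $\Psi(a,s)=\omega\{\ell:\ell(s)>a\}$ is admissible, then}
\[
\W[\Psi]=\int n_+\big(\ell(\theta)-T\big)\,d\omega(\ell).
\]
\emph{The same holds with $\ell(s)<a$ and $n_+(T-\ell(\theta))$.}

\begin{proof}
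Only those $\ell$ matter for which $\ell(s)>a$ somewhere on a slightly enlarged rectangle. Each of them satisfies this inequality at a corner, so together they have finite measure. Let $\varrho$ be smooth and supported close to $0$. Apply \eqref{ridge} to $T-\ell(\theta)$ and $F(v)=\int\varrho(c)\ind_{v+c<0}\,dc$, and integrate over $\ell$. Fubini's theorem gives
\[
\int\varrho(c)\,\W[\Psi(a+c,s)]\,dc=\int\varrho(c)\int n_+\big(\ell(\theta)-T-c\big)\,d\omega\,dc .
\]
The two functions of $c$ therefore agree almost everywhere near $0$. The first is continuous, because translation is continuous in $L^1$. The second is monotone. So they agree at $c=0$. The reversed case is identical.
\end{proof}

\section*{The quadratic comparison}

Let $G(v)=v-1-\ln v\ge0$. The proof of the next lemma splits an exact trace identity into a positive part and a monotone part. This strategy is modeled on the trace-formula proof of the sharp matrix Lieb--Thirring inequality by Laptev and Weidl \cite{LW}, and on the sum rules of Killip and Simon \cite{KS}. Neither result is used.

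We need the Stieltjes transform of a semicircle,
\begin{equation}
J(\zeta):=\frac1\pi\int\frac{\sqrt{[d^2-(t-t_0)^2]_+}}{\zeta-t}\,dt=\zeta-t_0-\sqrt{(\zeta-t_0)^2-d^2}.
\label{semi}
\end{equation}
The root has positive imaginary part when $\im\zeta>0$. For real $\zeta$ with $|\zeta-t_0|\ge d$, it is taken with the sign of $\zeta-t_0$.

\medskip\noindent\textbf{Lemma 3.}
\emph{Let $Y(s)=1\pm s^2$, and assume that $Y(\theta)$ is invertible. Put $X=T^{-1/2}Y(\theta)T^{-1/2}$, and let $v_k$ be the eigenvalues of $X^{-1}$. Then}
\begin{align}
\sum_{v_k>1}G(v_k)&\le\W\big[G(a/Y)\ind_{a>Y}\big]&&\text{if }Y=1+s^2,\label{ell}\\
\sum_{0<v_k<1}G(v_k)&\le\W\big[G(a/Y)\ind_{a<Y}\big]&&\text{if }Y=1-s^2.\label{hyp}
\end{align}

Both test functions are considered on $a>0$. They are nonnegative, admissible and convex in $a$, because $G(1)=G'(1)=0$ and $\partial_a^2G(a/Y)=a^{-2}$.

\begin{proof}[Proof of \eqref{ell}]
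Write $G(a/Y)=\Psi_>+\Psi_<$, according to whether $a>Y$ or $a<Y$. By \eqref{marg},
\begin{equation}
\W[\Psi_>]+\W[\Psi_<]=\Tr\big[TY(\theta)^{-1}-1-\ln T+\ln Y(\theta)\big]=\sum_kG(v_k).
\label{sumrule}
\end{equation}

We first show that $\W[\Psi_<]$ is nonincreasing in $T$. On affine functions $\ell(s)=u+ts$ take the density
\[
\omega(u,t)=\frac1{2\pi}\frac{\sqrt{[4(1-u)-t^2]_+}}{u^2+t^2}.
\]
On the line $u=a-ts$ the bracket equals $4(Y-a)-(t-2s)^2$, so the density vanishes there if $a\ge Y$. For $0<a<Y$ put $\zeta=a/(s-i)$. Then
\[
\im\zeta=\frac aY<1,\qquad
\frac1{u^2+t^2}=-\frac1a\im\frac1{\zeta-t},\qquad
(\zeta-2s)^2-4(Y-a)=(2i-\zeta)^2 .
\]
Thus \eqref{semi}, with $t_0=2s$ and $d^2=4(Y-a)$, gives $J(\zeta)=2(\zeta-s-i)$. It follows that
\[
\int\omega(a-ts,t)\,dt=\Big(\frac1a-\frac1Y\Big)_+=-\partial_a\Psi_< .
\]
Integrating from $a$ to $\infty$ yields $\Psi_<(a,s)=\omega\{\ell:\ell(s)>a\}$. By Lemma 2, $\W_{T,\theta}[\Psi_<]\le\W_{T',\theta}[\Psi_<]$ whenever $0<T'\le T$.

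The matrix $V=Y(\theta)^{-1/2}TY(\theta)^{-1/2}$ has the eigenvalues $v_k$. Choose $T'=Y(\theta)^{1/2}\min(V,1)Y(\theta)^{1/2}\le T$. Positivity and \eqref{sumrule}, both applied to $T'$, give
\[
\W_{T,\theta}[\Psi_<]\le\W_{T',\theta}[\Psi_<]\le\W_{T',\theta}[\Psi_<+\Psi_>]=\sum_{v_k<1}G(v_k).
\]
Subtracting this from \eqref{sumrule} proves \eqref{ell}.
\end{proof}

\begin{proof}[Proof of \eqref{hyp}]
Here $Y$ changes sign, so the sum rule must be truncated.

\emph{A scalar identity.}
Let $\phi(r)=\frac1{2r}+\ln r-\frac12$ for $r\ge\frac12$, and $\phi(r)=\phi(\frac12)$ for $r<\frac12$. Then $\phi'$ is nonnegative and Lipschitz, and $r^2\phi'(r)=(r-\frac12)_+$. For $a>0$ and $\ell(s)=u+ts$, set $r_\pm=(1\pm s)/a$ and
\[
L(a,s)=\phi(r_+)+\phi(r_-)+\ln a,\qquad
\omega(u,t)=\frac1{2\pi}\frac{\sqrt{[4(u-1)-t^2]_+}}{u^2-t^2},\qquad
M(a,s)=\omega\{\ell:\ell(s)<a\}.
\]
The density is understood to be zero unless $u>1+t^2/4$. In that region $u>|t|$, so $\omega\ge0$ and $\ell(\pm1)>0$. We claim that
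\begin{equation}
G(a/Y)\ind_{a<Y}=L(a,s)-M(a,s).
\label{LM}
\end{equation}

On the line $u=a-ts$ the bracket in $\omega$ equals $4(a-Y)-(t+2s)^2$. If $a\le Y$, then $M=0$ and $r_\pm>\frac12$, and \eqref{LM} follows by substitution.

Now let $a>\max(Y,0)$. By symmetry take $s\ge0$, and assume first that $s\ne1$. With $\zeta_\pm=a/(s\pm1)$,
\[
\frac1{u^2-t^2}=\frac1{2a}\Big[\frac1{\zeta_+-t}-\frac1{\zeta_--t}\Big],\qquad
(\zeta_\pm+2s)^2-4(a-Y)=(\zeta_\pm\mp2)^2 .
\]
The number $\zeta_++2s$ is positive. The number $\zeta_-+2s$ is positive if $s>1$, and it is less than $s-1<0$ if $s<1$. Put $\psi(r)=1/\max(r,\frac12)$. In both cases \eqref{semi}, with $t_0=-2s$ and $d^2=4(a-Y)$, gives $J(\zeta_\pm)=2s\pm2(\psi(r_\pm)-1)$. Since $r\phi'(r)=1-\psi(r)/2$,
\[
\partial_aM=\frac{J(\zeta_+)-J(\zeta_-)}{4a}=\frac{\psi(r_+)+\psi(r_-)-2}{2a}=\partial_aL .
\]
For $s<1$, both $L$ and $M$ vanish at $a=Y$, so \eqref{LM} holds.

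For $s>1$ we compare $L$ and $M$ as $a\to\infty$. On the support of $\omega$ we have $|\ell(s)-u|\le2s\sqrt u$. Hence, for large $a$, $M(a,s)$ lies between the two values $M(a\pm C\sqrt a,0)$, with $C$ depending only on $s$. Both $M(a,0)=L(a,0)$ and $L(a,s)$ equal $\ln a+2\phi(\frac12)$ for large $a$. Thus $L(a,s)-M(a,s)\to0$, and \eqref{LM} holds for $s>1$. The case $s=1$ follows by dominated convergence. In particular, $M$ is admissible.

\emph{The matrix identity.}
Put $A^\pm=T^{-1/2}(1\pm\theta)T^{-1/2}$. Then
\[
\tfrac12(A^++A^-)=T^{-1},\qquad\tfrac12\big((A^+)^{-1}+(A^-)^{-1}\big)=X^{-1}.
\]
Since $\phi(r_\pm)=\phi(\frac12)+\int_{1/2}^\infty\phi'(c)\ind_{(1\pm s)/c>a}\,dc$, Lemma 2 gives $\W[\phi(r_\pm)]=\Tr\phi(A^\pm)$. Applying Lemma 2 also to $M$, we find that the right side of \eqref{hyp} equals $\mathcal L-\mathcal M$, where
\[
\mathcal L=\Tr\phi(A^+)+\Tr\phi(A^-)-\ln\det\frac{A^++A^-}2,\qquad
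\mathcal M=\int n_+\Big(1-\frac{\ell(1)}2A^+-\frac{\ell(-1)}2A^-\Big)d\omega .
\]
The functional $\mathcal M$ is nonincreasing in each of $A^\pm$. Every Hermitian pair with $A^++A^->0$ arises in this way, from $T=2(A^++A^-)^{-1}$ and $\theta=\frac12T^{1/2}(A^+-A^-)T^{1/2}$. Positivity therefore gives $\mathcal L\ge\mathcal M$ for all such pairs.

\emph{A monotone deformation.}
Let $E=(1-X^{-1})\ind_{X>1}\ge0$ and $A^\pm(\tau)=((A^\pm)^{-1}+\tau E)^{-1}$. The matrix $X^{-1}+\tau E$ is invertible for $0\le\tau\le1$. Indeed, its eigenvalues $v_k\in(0,1)$ move linearly to $1$, and the others stay fixed. On any initial part of $[0,1]$ where $A^\pm(\tau)$ are defined,
\[
\dot A^\pm=-A^\pm EA^\pm\le0,\qquad
\det\frac{A^++A^-}2=\det A^+\,\det A^-\,\det(X^{-1}+\tau E)\ne0 .
\]
So $A^++A^-$ remains positive definite, and $-A^\mp(0)\le A^\pm(\tau)\le A^\pm(0)$. These bounds exclude a singularity, and the path exists on all of $[0,1]$. Differentiation gives
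\begin{align*}
\dot{\mathcal L}&=-\sum_\pm\Tr\big[(A^\pm-\tfrac12)_+E\big]+\Tr\big[(A^++A^-)E\big]-\Tr\big[(X^{-1}+\tau E)^{-1}E\big]\\
&\le\Tr E-\Tr\big[(X^{-1}+\tau E)^{-1}E\big].
\end{align*}
Integrating, $\mathcal L(0)\ge\mathcal L(1)+\sum_{0<v_k<1}G(v_k)$. Finally $\mathcal M(0)\le\mathcal M(1)\le\mathcal L(1)$, which proves \eqref{hyp}.
\end{proof}

\begin{proof}[Proof of the Proposition]
Take $T=\sigma^\kappa$ and $Q_\kappa$ from \eqref{Q}. Its moments were found above. If $\kappa<0$ and $Y\le0$ everywhere, both sides of \eqref{trace} vanish. Otherwise we may assume that $Y(\theta)$ is invertible, by subtracting a small constant from $Y$ and passing to the limit afterwards. By \eqref{cov} and homogeneity in $Y$, we may take $Y=1+s^2$ if $\kappa>0$, and $Y=1-s^2$ if $\kappa<0$.

Apply Lemma 3 to $T/\gamma$, use \eqref{cov}, and integrate against $\gamma^{1/\kappa-1}d\gamma$ on $(0,\infty)$. For $v>0$, let $I_v=(0,v)$ if $\kappa>0$, and $I_v=(v,\infty)$ if $\kappa<0$. Then
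\[
\int_{I_v}G(v/\gamma)\,\gamma^{1/\kappa-1}d\gamma=c_\kappa v^{1/\kappa},\qquad
c_\kappa=\frac{|\kappa|^3}{1-\kappa}>0,\qquad
\int_{I_{a/Y}}a^{-2}\gamma^{1/\kappa-1}d\gamma=\partial_a^2\big[c_\kappa(a/Y)^{1/\kappa}\big],
\]
where the last identity is for $Y>0$. Tonelli's theorem applies to both terms of \eqref{W} and gives
\[
\sum_{v_k>0}v_k^{1/\kappa}\le\W\big[a^{1/\kappa}Y_+^{-1/\kappa}\big].
\]
This is \eqref{trace}.
\end{proof}

\section*{Optimality of the variances}

\begin{proof}[Proof of Theorem 2]
Sufficiency in (a) follows from \eqref{km} and the monotonicity of $m_\kappa$ in $\kappa$. Two examples give the rest.

\emph{The variance in $\sigma$.}
Let $\kappa_0$ be the index in Theorem 1. In the ranges of (b), which include $\alpha=1$, we have $-\frac12<\kappa_0\le0$. By monotonicity it suffices to exclude $-\frac12<\kappa<\kappa_0$. Choose $e$ with $|\kappa_0|<e<|\kappa|$. Let $q\downarrow0$ and $\eta=q^e$, and take
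\[
\sigma=\mathrm{diag}(1-q,q),\qquad\psi=(\sqrt{1-\eta},\sqrt\eta),\qquad\rho=\theta=|\psi\rangle\langle\psi| .
\]
Then $y_{\kappa'}=0$ for every $\kappa'$, and $x=\eta+q-2\eta q\sim\eta$. The formula
\[
m_\kappa(p,q)=\frac\kappa{1+\kappa}\,\frac{p^{1+\kappa}-q^{1+\kappa}}{p^\kappa-q^\kappa}
\]
shows that $m_\kappa(1-q,q)=O(q^{|\kappa|})$. Since $2e<1$ and $e<|\kappa|$,
\[
z_\kappa=q(1-q)(1-2\eta)^2+2\eta(1-\eta)\,m_\kappa(1-q,q)=o(x^2).
\]
As $w_\alpha$ has mass $\frac12$, we get $B_\alpha(x,0,z_\kappa)\ge\frac12x^2/(z_\kappa+x^2/4)\to2$.

On the other hand, the divergence tends to $0$. For $\alpha>1$ its defining trace is $\langle\psi|\sigma^{\kappa_0}|\psi\rangle$ or the $\alpha$th power of this number, and this tends to $1$ because $e>|\kappa_0|$. For $\alpha=1$ we have $D=-(1-\eta)\ln(1-q)-\eta\ln q\to0$. This proves (b) and the necessity of $\kappa\ge0$ in (a).

\emph{The variance in $\rho$.}
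It suffices to exclude $0<\kappa'<1$. On $\mathbb C^3$ let $|v\rangle=(|1\rangle+|2\rangle)/\sqrt2$ and
\[
\theta=|2\rangle\langle2|,\qquad\sigma=\mathrm{diag}\big(\tfrac12-\epsilon,\epsilon,\tfrac12\big),\qquad
\rho=(1-\epsilon)|0\rangle\langle0|+\epsilon|v\rangle\langle v| .
\]
Then $x=-(1-\epsilon)/2$, and $z_\kappa=\frac14$ for every $\kappa$. Direct evaluation gives
\[
D(\rho\|\sigma)=\ln2-\frac\epsilon2\ln\frac1\epsilon+O(\epsilon),\qquad
y_{\kappa'}=c\epsilon-\frac{\epsilon^2}4,\qquad c=\frac14+\frac{\kappa'}{2(1+\kappa')}<\frac12 .
\]
With $b_\lambda=z+(1-\lambda)x^2$, as $y\downarrow0$,
\[
B_1(x,y,z)=\ln\Big(1+\frac{x^2}z\Big)-\int_0^1\frac{x^2}{b_\lambda}\,\frac{(1-\lambda)y\,d\lambda}{(1-\lambda)y+\lambda b_\lambda}
=\ln\Big(1+\frac{x^2}z\Big)-\frac{x^2}{(z+x^2)^2}\,y\ln\frac1y+O(y).
\]
The error is uniform for $(x^2,z)$ near $(\frac14,\frac14)$. Hence $B_1(x,y_{\kappa'},z_\kappa)=\ln2-c\epsilon\ln(1/\epsilon)+O(\epsilon)$, which exceeds $D(\rho\|\sigma)$ for small $\epsilon$.
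\end{proof}

\section*{The commutator correction for general $f$}

\begin{proof}[Proof of Theorem 3]
Let $\delta=\rho-\sigma$ and $K_\lambda(Z)=(1-\lambda)\rho Z+\lambda Z\sigma$. This map is positive definite for the Hilbert--Schmidt inner product. The mixture representation \cite{LR,Salazar} states that
\[
D_f(\rho\|\sigma)=\int\chi^2_\lambda\,dw_f(\lambda),\qquad
\chi^2_\lambda=\langle\delta,K_\lambda^{-1}\delta\rangle=\sum_{ij}\frac{(p_i-q_j)^2}{(1-\lambda)p_i+\lambda q_j}\,|\langle p_i|q_j\rangle|^2,
\]
where $p_i$ and $|p_i\rangle$ are the eigenvalues and eigenvectors of $\rho$.

Let $\Gamma=i[(1-\lambda)\rho-\lambda\sigma,\theta]$ and $S=\operatorname{sgn}\Gamma$. Take
\[
Z=\theta-(1-\lambda)\langle\theta\rangle_\rho-\lambda\langle\theta\rangle_\sigma+itS,\qquad t=\tfrac12\|\Gamma\|_1 .
\]
Then $\operatorname{Re}\langle Z,\delta\rangle=x\ne0$. Since $S^2\le1$,
\[
0<\langle Z,K_\lambda Z\rangle=(1-\lambda)\Tr\rho ZZ^\dagger+\lambda\Tr\sigma Z^\dagger Z\le N_\lambda+t^2-t\Tr\Gamma S=N_\lambda-C_\lambda .
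\]
The Cauchy--Schwarz inequality gives $\chi^2_\lambda\ge x^2/(N_\lambda-C_\lambda)$, and integration gives \eqref{comm}. If $C_\lambda$ vanishes at two values of $\lambda$, then $[\rho,\theta]=[\sigma,\theta]=0$. This proves the statement on strictness.
\end{proof}

\noindent\textbf{Equality in (P4).}
For these states $x=2c$, $N_\lambda=1-(1-2\lambda)^2c^2$ and $C_\lambda=(1-2\lambda)^2b^2$. With $r^2=b^2+c^2$, both states have eigenvalues $(1\pm r)/2$. Eigenvectors of $\rho$ and $\sigma$ with different eigenvalues have squared overlap $c^2/r^2$. Therefore
\[
\chi^2_\lambda=c^2\Big[\frac2{1+(1-2\lambda)r}+\frac2{1-(1-2\lambda)r}\Big]=\frac{4c^2}{1-(1-2\lambda)^2r^2}=\frac{x^2}{N_\lambda-C_\lambda}
\]
for every $\lambda\in[0,1]$, so \eqref{comm} is an equality for every $f$.

\end{document}
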